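\documentclass[11pt]{amsart}
\usepackage{amssymb,stmaryrd,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\bor}{\ovee}
\newcommand{\bigbor}{\mathop{\mbox{\Large$\ovee$}}}
\newcommand{\sor}{\mathbin{\dot\vee}}
\newcommand{\sneg}{{\sim}}
\newcommand{\hook}{\hookrightarrow}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\anon}{\mathrel{\Upsilon}}
\newcommand{\wdt}{\mathrm{wd}}
\newcommand{\uc}{\mathrm{uc}}
\newcommand{\Le}{\mathrm{Le}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tO}{\widetilde{O}}

\title{On the relative succinctness of atoms of dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

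\begin{document}

\begin{abstract}
L\"uck and Vilander proved that the atoms of dependency, and the parity of a
team, need exponentially long formulas in the existential fragment of
propositional team logic. They asked whether their bounds for atoms survive when
other atoms are added. We decide this, for the atoms and for parity, for every
set of dependence, exclusion, inclusion, anonymity, independence and conditional
independence atoms with classical formulas as arguments, under lax and strict
disjunction. Up to polynomial translation, the $64$ extensions form five classes.
In particular, dependence stays exponential in the presence of unconditional
independence, while dependence and inclusion together define all the atoms and
parity polynomially. We also show that, with lax disjunction and no atoms,
anonymity with $n$ left and $m$ right arguments has optimal length $2^n+m$, up to
a factor polynomial in $n$ and $\log m$.
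\end{abstract}

\maketitle

\section{Introduction}

In \emph{team semantics}, which goes back to Hodges~\cite{Hod}, formulas are
evaluated on sets of assignments. This makes room for atoms that relate several
assignments: dependence~\cite{Vaa07}, independence and conditional
independence~\cite{GrV}, inclusion and exclusion~\cite{Gal12}, and
anonymity~\cite{Vaa22}. Their relative strength over first-order logic is well
understood. Galliani~\cite{Gal12} showed that conditional independence is as
expressive as inclusion and exclusion together, and Galliani and
V\"a\"an\"anen~\cite{GaV} showed that unconditional independence already suffices.
Both translations use quantifiers.

Propositional team logic has no quantifiers, and it is expressively complete
without any of the atoms~\cite{YV}. The atoms are therefore compared by
\emph{succinctness}. L\"uck and Vilander~\cite{LV} studied the \emph{existential
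fragment}, in which the Boolean negation $\sneg$ is confined to literals. Their
main result is that each atom, as well as the parity of the size of a team,
requires exponential length in this fragment, but only polynomial length when
$\sneg$ is unrestricted. They left open how the atoms compare with one another,
and what the tight bound is for anonymity with several arguments on the right.
Moreover, their polynomial formula for parity needs the strict splitting
disjunction and linearly many nested negations.

Lower bounds in this area are proved with formula size games~\cite{LV} or with
notions of dimension. The latter were applied to modal dependence atoms by Hella
et al.~\cite{HLSV} and to modal inclusion atoms by Hella and Stumpf~\cite{HS}.
Hella, Luosto and V\"a\"an\"anen~\cite{HLV} developed them into a general theory
that yields arity hierarchies in the first-order setting. The closest recent work
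is by H\"aggblom, Hirvonen and V\"a\"an\"anen~\cite{HHV}, who bound the number of
propositional atoms of lower arity needed to express a given atom. We allow atoms
of any arity and, as in~\cite{LV}, any classical formulas as arguments.

\begin{table}[t]
\centering
\begin{tabular}{llcccc}
\toprule
&&\multicolumn{4}{c}{Type of the added atoms}\\
Property&&$\mathsf D$&$\mathsf U$&$\mathsf I$&$\mathsf F$\\
\midrule
Dependence&$\dep{\vec p;q_1}$&poly&$2^n$&$2^{n/2}$&poly\\
Exclusion&$\vec p\mid\vec q$&poly&$2^n$&$2^{n/2}$&poly\\
Inclusion&$\vec p\subseteq\vec q$&$2^n$&poly&poly&poly\\
Anonymity&$\vec p\anon\vec q$&$2^n$&poly&poly&poly\\
Independence&$\vec p\perp\vec q$&$2^{2n}$&$2^n$&poly&poly\\
Cond.\ independence&$\vec p\perp_{\vec r}\vec q$&$2^{3n}$&$2^{2n}$&$2^{n/2}$&poly\\
\midrule
Even cardinality&without $\sor$&$2^n$&$2^n$&$2^{n/2}$&poly\\
&with $\sor$&$2^n$&poly&poly&poly\\
\bottomrule
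\end{tabular}
\medskip
\caption{Formula length in extensions of the existential fragment. An entry $f$
is a lower bound $\Omega(f)$, and ``poly'' is an upper bound $n^{O(1)}$. The
tuples $\vec p,\vec q,\vec r$ have length $n$ and consist of distinct
propositions. Cardinality refers to teams with domain $\{p_1,\dots,p_n\}$.}
\label{tab}
\end{table}

\subsection*{Contribution}

Let $\A$ be a non-empty set of kinds of atoms, chosen among dependence $=$,
exclusion $\mid$, inclusion $\subseteq$, anonymity $\Upsilon$, independence
$\perp$ and conditional independence $\perp_c$. Its \emph{type} is
\begin{itemize}
\item $\mathsf D$ if $\A\subseteq\{{=},{\mid}\}$,
\item $\mathsf U$ if $\A\subseteq\{{\subseteq},\Upsilon\}$,
\item $\mathsf I$ if ${\perp}\in\A\subseteq\{{\subseteq},\Upsilon,{\perp}\}$,
\item $\mathsf F$ otherwise, that is, if $\A$ contains $\perp_c$, or meets both
$\{{=},{\mid}\}$ and $\{{\subseteq},\Upsilon,{\perp}\}$.
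\end{itemize}
Throughout, $\Sigma$ consists of $\land$, the Boolean disjunction $\bor$, and at
least one of the lax and strict splitting disjunctions $\lor$ and $\sor$. We
write $\PL(\Sigma,\A)$ for the existential fragment with connectives $\Sigma$ and
atoms $\A$.

\begin{thm}\label{thm:main}
For every such $\Sigma$ and $\A$, the bounds of Table~\ref{tab} hold in
$\PL(\Sigma,\A)$. The lower bounds for atoms in columns $\mathsf D$ and
$\mathsf U$ are optimal up to a factor polynomial in $n$.
\end{thm}

The polynomial translations work for arbitrary classical arguments. So for fixed
$\Sigma$, and counting $\A=\emptyset$, the $64$ logics form five classes under
polynomial translation. They are ordered by $\emptyset<\mathsf D<\mathsf F$ and
$\emptyset<\mathsf U<\mathsf I<\mathsf F$, and $\mathsf D$ is incomparable with
$\mathsf U$ and $\mathsf I$. This answers the question in the conclusion
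of~\cite{LV}.

Section~\ref{sec:lower} contains the lower bounds. Column $\mathsf D$ is a direct
extension of the density argument of~\cite{LV}. For columns $\mathsf U$ and
$\mathsf I$ we use a variant of dimension, based on union closed families, that
can be bounded for independence atoms of any arity.

Section~\ref{sec:upper} contains the upper bounds. The main technique is to use
one part of a team as memory for a computation about another part. It gives the
polynomial formulas for parity, and also for every exact cardinality. It follows
that parity is polynomial in full team logic with lax disjunction alone
(Corollary~\ref{cor:neg}). The same technique shows that, with lax disjunction and
no atoms, $p_1\cdots p_n\anon q_1\cdots q_m$ has optimal length $2^n+m$ up to a
factor polynomial in $n$ and $\log m$ (Theorem~\ref{thm:anon}). The translation
in~\cite{LV} has length at least $m2^n$. The formulas built with this technique
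depend on hash families whose existence we prove probabilistically.

\section{Preliminaries}

A \emph{team} with finite domain $\Phi$ is a set of assignments
$s\colon\Phi\to\bits$. The \emph{literals} are $\top,\bot,p,\neg p$ and their
Boolean negations. A team $T$ satisfies $\top$ always, $\bot$ if it is empty, $p$
(resp.\ $\neg p$) if $s(p)=1$ (resp.\ $0$) for all $s\in T$, and $\sneg\phi$ if it
does not satisfy $\phi$. The connectives $\land$ and $\bor$ mean ``and'' and
``or''. We have $T\vDash\phi\lor\psi$ if $T=T_1\cup T_2$ with $T_1\vDash\phi$ and
$T_2\vDash\psi$. For $\phi\sor\psi$ the two parts must also be disjoint.

A formula is \emph{classical} if it is built from $\sneg$-free literals by $\land$
and splitting disjunction. A classical $\gamma$ holds in $T$ iff every $s\in T$
satisfies it in the usual sense, and $\neg\gamma$ is formed by De Morgan's laws.
Let $T_\gamma=\{s\in T: s(\gamma)=1\}$, and say that $T$ \emph{meets} $\gamma$ if
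$T_\gamma\ne\emptyset$. This is expressed by
$\E\gamma:=\top\lor(\sneg\bot\land\gamma)$. Galliani's~\cite{Gal15} formula
$\gamma\hook\phi:=\neg\gamma\lor(\gamma\land\phi)$ holds in $T$ iff
$T_\gamma\vDash\phi$. Both abbreviations work with $\sor$ as well. Conditions such
as $\vec\alpha=c$ stand for the obvious classical formulas.

\begin{defi}
Let $\vec\alpha,\vec\beta,\vec\gamma$ be tuples of classical formulas. An
\emph{$\vec\alpha$-class} of $T$ is a non-empty set of the form
$\{s\in T:s(\vec\alpha)=c\}$. Put $T(\vec\alpha)=\{s(\vec\alpha):s\in T\}$. Then
$T$ satisfies
\begin{itemize}
\item $\dep{\vec\alpha;\vec\beta}$ if $\vec\beta$ is constant on every
$\vec\alpha$-class,
\item $\vec\alpha\anon\vec\beta$ if $\vec\beta$ is constant on no
$\vec\alpha$-class,
\item $\vec\alpha\subseteq\vec\beta$ if $T(\vec\alpha)\subseteq T(\vec\beta)$, and
$\vec\alpha\mid\vec\beta$ if $T(\vec\alpha)\cap T(\vec\beta)=\emptyset$, for
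tuples of equal length,
\item $\vec\alpha\perp\vec\beta$ if
$T(\vec\alpha\vec\beta)=T(\vec\alpha)\times T(\vec\beta)$,
\item $\vec\alpha\perp_{\vec\gamma}\vec\beta$ if every $\vec\gamma$-class
satisfies $\vec\alpha\perp\vec\beta$.
\end{itemize}
The formulas of $\PL(\Sigma,\A)$ are built from literals and atoms of the kinds in
$\A$ by the connectives in $\Sigma$. We omit $\A$ if it is empty.
\end{defi}

Dependence and exclusion atoms are downward closed, and inclusion and anonymity
atoms are closed under unions. A formula without $\sor$ is \emph{local}: by a
routine induction, its truth depends only on the projection of the team to the
propositions that occur in it.

We follow the conventions of~\cite{LV}. A formula \emph{defines an atom} if the
two are equivalent over every domain that contains their propositions. It
\emph{defines a property of $\Phi$-teams} if it uses only propositions from $\Phi$
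and holds in exactly the $\Phi$-teams with that property. The \emph{length}
$|\phi|$ counts each proposition as one symbol. The \emph{width}
$\wdt(\phi)\le|\phi|$ is the number of leaves of $\phi$, where an entire atom is
one leaf. Logarithms have base $2$, and $[r]=\{1,\dots,r\}$.

\section{Exponential lower bounds in the presence of atoms}\label{sec:lower}

\begin{thm}\label{thm:lower}
The lower bounds of Table~\ref{tab} hold, even for width in place of length.
\end{thm}

We prepare the proof with four lemmas.

\subsection{Lower bounds via neighbours}

The first lemma restates the density argument of~\cite[Section~3.2]{LV} in a form
that admits downward closed atoms.

\begin{lem}\label{lem:core}
Let $\A$ have type $\mathsf D$, let $\phi\in\PL(\Sigma,\A)$, and let
$T\vDash\phi$. There is $S\subseteq T$ with $|S|\le\wdt(\phi)$ such that every
$T'$ with $S\subseteq T'\subseteq T$ satisfies $\phi$.
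\end{lem}

\begin{proof}
We use induction on $\phi$. For a downward closed leaf take $S=\emptyset$. For a
literal $\sneg l$ take one assignment that falsifies $l$. For $\bor$ take the set
of a true disjunct, and for $\land$ the union of the two sets. If a splitting
disjunction holds via $(T_1,T_2)$, take the union of the sets for $T_1$ and $T_2$.
Then $(T'\cap T_1,T'\cap T_2)$ is a witnessing split of $T'$, and it is strict if
$(T_1,T_2)$ is.
\end{proof}

\subsection{Lower bounds via union closed covers}

The dimensions of~\cite{HLSV,LV,HLV} count the convex families needed to cover a
property. We use the same style of induction, but count union closed families.

\begin{defi}
For a non-empty set $V$ of assignments, let $\uc_V(\phi)$ be the least number of
families, each closed under binary unions, whose union is
$\{T\subseteq V:T\vDash\phi\}$.
\end{defi}

\begin{lem}\label{lem:biclique}
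If $|V|=N$, then $\uc_V(\vec\alpha\perp\vec\beta)\le2^{4\sqrt N}$ for all
$\vec\alpha,\vec\beta$.
\end{lem}

\begin{proof}
Regard $V(\vec\alpha\vec\beta)$ as a bipartite graph with at most $N$ edges. If a
non-empty $T\subseteq V$ satisfies the atom, then $T(\vec\alpha\vec\beta)$ is a
complete bipartite subgraph $A\times B$. The satisfying teams with a given $A$ are
closed under unions, and so are those with a given $B$. It therefore suffices to
count the sets that occur as the smaller side.

If $a=|A|\le|B|$, then each vertex of $A$ has degree at least $a$. At most $N/a$
left vertices have such a degree, so there are at most
$(N/a)^a/a!\le N^a/(a!)^2$ choices for $A$. The case $|B|\le|A|$ is symmetric.
Letting $a=0$ account for the empty team, we need at most
\[
2\sum_{a\ge0}\frac{N^a}{(a!)^2}\le
2\Big(\sum_{a\ge0}\frac{N^{a/2}}{a!}\Big)^2=2e^{2\sqrt N}\le2^{4\sqrt N}
\]
families.
\end{proof}

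\begin{lem}\label{lem:uc}
Let $\phi\in\PL(\{\land,\bor,\lor\},\A)$ have width $w$. Then
$\uc_V(\phi)\le2^w$ if $\A$ has type $\mathsf U$, and
$\uc_V(\phi)\le2^{5w\sqrt{|V|}}$ if $\A$ has type $\mathsf I$.
\end{lem}

\begin{proof}
If $\mathcal F$ and $\mathcal G$ are closed under binary unions, then so are
$\mathcal F\cap\mathcal G$ and $\{S\cup T:S\in\mathcal F,\,T\in\mathcal G\}$.
Hence $\uc_V$ is submultiplicative for $\land$ and $\lor$. It is subadditive for
$\bor$. So if all leaves have $\uc_V\le b$, where $b\ge1$, induction gives
$\uc_V(\phi)\le2^{w-1}b^w$. Literals, inclusion atoms and anonymity atoms are
closed under binary unions. Take $b=1$ for type $\mathsf U$, and apply
Lemma~\ref{lem:biclique} for type $\mathsf I$.
\end{proof}

\subsection{Removing strict disjunctions}

Let $\phi^*$ be $\phi$ with every $\sor$ replaced by $\lor$. The duplication
argument of~\cite[Section~3.3]{LV} remains valid in the presence of atoms.

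\begin{lem}\label{lem:relax}
If $\phi\in\PL(\Sigma,\A)$ defines an atom, then $\phi^*$ defines the same atom.
\end{lem}

\begin{proof}
Clearly $\phi$ entails $\phi^*$. Conversely, let $T\vDash\phi^*$. Let $X$ be any
team over a larger domain that projects onto $T$, such that each $s\in T$ has at
least $\wdt(\phi)$ preimages. We show $X\vDash\phi$ by induction, for arbitrary
$\phi$. Leaves are local, and $\land$ and $\bor$ are immediate. Suppose that
$\psi_1^*\lor\psi_2^*$ holds via $(T_1,T_2)$. Divide the preimages of each
$s\in T_1\cap T_2$ so that side $i$ gets at least $\wdt(\psi_i)$ of them, and send
the preimages of any other $s$ to the side of $s$. This split of $X$ is strict,
and the induction hypothesis applies to both parts.

If $\phi$ defines an atom, then $X$ satisfies that atom. By locality of the atom,
so does $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
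In all teams below, the propositions that are not mentioned have value $0$.

\emph{Column $\mathsf D$.} By Lemma~\ref{lem:core}, the width is at least $|T|$ if
$T$ has the property and loses it whenever one assignment is removed. We use the
teams of~\cite{LV}. For inclusion, take the $2^n$ assignments with
$\vec q=\vec p+1\bmod2^n$. For anonymity, take the $2^{n+1}$ assignments to
$\vec pq_1$. For independence, conditional independence and even cardinality, take
the full teams, of sizes $2^{2n}$, $2^{3n}$ and $2^n$.

\emph{Columns $\mathsf U$ and $\mathsf I$.} We may assume that $\sor$ does not
occur: for the atoms by Lemma~\ref{lem:relax}, and for cardinality by hypothesis.
By Lemma~\ref{lem:uc} it remains to bound $\uc_V$ from below. For the atoms we
list satisfying teams such that the union of any two violates the atom. Their
number is a lower bound on $\uc_V$.
\begin{itemize}
\item Dependence. Let $V$ consist of the $2^{n+1}$ assignments to $\vec pq_1$.
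Take the graphs of the $2^{2^n}$ functions $\bits^n\to\bits$.
\item Exclusion. Let $V$ consist of the $2^n$ assignments with $\vec p=ub$ and
$\vec q=u(1-b)$, where $u\in\bits^{n-1}$ and $b\in\bits$. Take the $2^{2^{n-1}}$
teams that choose exactly one $b$ for each $u$.
\item Independence, type $\mathsf U$. Take the $2^{2^n}-2$ teams
$A\times(\bits^n\setminus A)$ with $\emptyset\ne A\subsetneq\bits^n$. If
$x\in A\setminus A'$, then the union of the teams for $A$ and $A'$ has $x$ in both
projections, but does not contain $(x,x)$.
\item Conditional independence, type $\mathsf U$. Choose such an $A$ separately
for each value of $\vec r$. This gives $(2^{2^n}-2)^{2^n}$ teams.
\item Conditional independence, type $\mathsf I$. Let $V$ consist of the $2^{n+1}$
assignments with $\vec p=\vec q\in\{0^n,1^n\}$ and arbitrary $\vec r$. Take the
$2^{2^n}$ teams with exactly one assignment for each value of $\vec r$.
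\end{itemize}
For even cardinality, let $V=\bits^n$ and $N=2^n$. In a union closed family of
even sets, all numbers $|S\cap T|=|S|+|T|-|S\cup T|$ are even. As in Berlekamp's
Eventown theorem~\cite{Berl}, the characteristic vectors span a self-orthogonal
subspace of $\mathbb F_2^N$, so the family has at most $2^{N/2}$ members. There
are $2^{N-1}$ even teams, and thus $\uc_V\ge2^{N/2-1}$.
\end{proof}

\section{Upper bounds for team properties}\label{sec:upper}

Up to Section~\ref{sec:count}, the symbol $\lor$ in our constructions denotes
whichever splitting disjunction is in $\Sigma$. Unless we say otherwise, the
splits that we construct are strict, and those that we analyse may be lax.

\subsection{Translations between the atoms}

\begin{thm}\label{thm:atoms}
The following atoms, with arbitrary classical arguments, are defined by
$\PL(\Sigma,\A)$-formulas of length polynomial in the length of the atom:
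\begin{enumerate}
\item dependence and exclusion, if $\A$ has type $\mathsf D$ or $\mathsf F$;
\item inclusion and anonymity, if $\A$ has type $\mathsf U$, $\mathsf I$ or
$\mathsf F$;
\item independence and conditional independence, if $\A$ has type $\mathsf F$.
\end{enumerate}
\end{thm}

We use an auxiliary atom $\E_{\vec\alpha}\gamma$, which states that every
$\vec\alpha$-class meets $\gamma$.

\begin{lem}\label{lem:E}
The following equivalences hold.
\begin{align*}
\E_{\vec\alpha}\gamma&\equiv(\vec\alpha\top\subseteq\vec\alpha\gamma)
\equiv\gamma\lor(\vec\alpha\anon\gamma)
\equiv\gamma\lor\big(\bot\bor(\E\gamma\land\vec\alpha\perp\gamma)\big),\\
\vec\alpha\anon\vec\beta&\equiv
\textstyle\bigvee_j(\E_{\vec\alpha}\beta_j\land\E_{\vec\alpha}\neg\beta_j),\\
\dep{\vec\alpha;\vec\beta}&\equiv
\textstyle\bigwedge_j(\vec\alpha\,\beta_j\mid\vec\alpha\,\neg\beta_j)
\equiv\vec\beta\perp_{\vec\alpha}\vec\beta.
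\end{align*}
\end{lem}

\begin{proof}
The first equivalence and the last line are immediate. If
$T\vDash\E_{\vec\alpha}\gamma$, both disjunctions in the first line are satisfied
by sending the classes that meet $\neg\gamma$ to the right and the others to the
left. Conversely, an assignment that falsifies $\gamma$ lies in the right part,
where the atom provides an assignment in its class that satisfies $\gamma$.

The second line is R\"onnholm's decomposition~\cite{Ron}; see also~\cite{LV}. Send
each class to an index $j$ such that $\beta_j$ is not constant on it. Conversely,
a class that intersects part $j$ meets both $\beta_j$ and $\neg\beta_j$.
\end{proof}

\begin{lem}\label{lem:incexc}
Let $\Gamma$ consist of all formulas $\alpha_i\land\neg\beta_i$ and
$\neg\alpha_i\land\beta_i$. For $\gamma\in\Gamma$, let $\vec\mu_\gamma$ be the
tuple with components $(\gamma\land\alpha_j)\lor(\neg\gamma\land\beta_j)$. Then
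\[
\vec\alpha\subseteq\vec\beta\equiv
\bigwedge_{\gamma\in\Gamma}\E_{\vec\mu_\gamma}\neg\gamma,\qquad
\vec\alpha\mid\vec\beta\equiv(\vec\alpha\ne\vec\beta)\land
\bigwedge_{\gamma\in\Gamma}\dep{\vec\mu_\gamma;\gamma}.
\]
\end{lem}

\begin{proof}
An assignment $s$ satisfies no $\gamma\in\Gamma$ iff $s(\vec\alpha)=s(\vec\beta)$.
Such an $s$ is its own witness for inclusion, and it violates exclusion. Now let
$s$ satisfy $\gamma\in\Gamma$, with index $i$. If $s'(\vec\beta)=s(\vec\alpha)$,
then $s'(\beta_i)\ne s(\beta_i)$, so $s'$ falsifies $\gamma$. Hence
$s'(\vec\beta)=s(\vec\alpha)$ holds iff $s'$ falsifies $\gamma$ and
$s'(\vec\mu_\gamma)=s(\vec\mu_\gamma)$. Both equivalences follow.
\end{proof}

\begin{lem}\label{lem:ci}
Let $\vec\rho_{ij}=\vec\gamma\,\alpha_1\cdots\alpha_{i-1}\beta_1\cdots\beta_{j-1}$.
Then
\[
\vec\alpha\perp_{\vec\gamma}\vec\beta\equiv
\bigwedge_{i,j}\ \bigwedge_{\substack{\lambda\in\{\alpha_i,\neg\alpha_i\}\\
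\mu\in\{\beta_j,\neg\beta_j\}}}
\Big(\E_{\vec\rho_{ij}}(\lambda\land\mu)\lor
\big((\lambda\lor\mu)\hook\dep{\vec\rho_{ij};\lambda\mu}\big)\Big).
\]
\end{lem}

\begin{proof}
We first show that the conjunct for $i,j,\lambda,\mu$ says the following.
\begin{equation}\label{eq:horn}
\text{Every $\vec\rho_{ij}$-class that meets $\lambda$ and meets $\mu$ also meets
$\lambda\land\mu$.}
\end{equation}
Given \eqref{eq:horn}, send the classes that meet $\lambda\land\mu$ to the left.
Any other class misses $\lambda$ or misses $\mu$, so the pair $\lambda\mu$ is
constant on those of its members that satisfy $\lambda\lor\mu$. Conversely, let
the conjunct hold, and take a class that meets $\lambda$ and meets $\mu$. If it
intersects the left part, then it meets $\lambda\land\mu$. Otherwise it lies in
the right part. Its witnesses for $\lambda$ and for $\mu$ then agree on
$\lambda\mu$, so they satisfy $\lambda\land\mu$.

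What remains is the familiar chain rule for independence. The atom clearly implies
\eqref{eq:horn}. Conversely, let $s,s'$ lie in one $\vec\gamma$-class. We show by
induction on $i+j$ that some $s_{ij}$ in this class agrees with $s$ on
$\alpha_1\cdots\alpha_i$ and with $s'$ on $\beta_1\cdots\beta_j$. Take $s_{i0}=s$
and $s_{0j}=s'$. For $i,j\ge1$, the assignments $s_{i,j-1}$ and $s_{i-1,j}$ lie in
one $\vec\rho_{ij}$-class, so \eqref{eq:horn} provides $s_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
Independence is conditional independence with an empty condition. So by
Lemma~\ref{lem:E}, dependence is polynomially definable for types $\mathsf D$ and
$\mathsf F$, and $\E_{\vec\alpha}\gamma$ and anonymity are so for types
$\mathsf U$, $\mathsf I$ and $\mathsf F$. Now apply Lemmas~\ref{lem:incexc}
and~\ref{lem:ci}. Only a bounded number of translations are composed.
\end{proof}

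\subsection{Teams as memory}

A formula $\neg\eps\lor\phi$ may discard any assignments outside $T_\eps$, and
$\phi$ can then observe which ones remain. We use this to simulate existential
quantification over bits.

\begin{defi}
A \emph{template} is a formula that may also have \emph{parameter literals} $z$
and $\neg z$ as leaves. Parameters do not occur inside atoms. For a valuation $a$
of the parameters, $\theta[a]$ results from $\theta$ by replacing the true
parameter literals by $\top$ and the false ones by $\bot$. A template is
\emph{classical} if its instances are classical.
\end{defi}

\begin{lem}\label{lem:elim}
Let $\theta$ be a $\PL(\Sigma,\A)$-template. Let $\eps$ be a classical formula, and
assign a classical formula $\kappa_o$, called a \emph{cell}, to each occurrence
$o$ of a parameter literal. Suppose that $\eps$ and the cells have length at most
$l$. There is a $\PL(\Sigma,\A)$-formula $\hat\theta$ of length $O(l|\theta|)$
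such that:
\begin{enumerate}
\item if $T\vDash\hat\theta$, then $T_\eps\vDash\theta[a]$ for some $a$;
\item the converse holds if $\eps$ and the cells are pairwise contradictory and
$T$ meets every cell.
\end{enumerate}
If $\sor$ does not occur in $\theta$, then in (2) all occurrences of the same
literal may share one cell.
\end{lem}

\begin{proof}
For a subformula $\psi$ of $\theta$, form $\psi'$ by replacing each occurrence $o$
by $\neg\eps\bor\E\kappa_o$, and each other leaf $\lambda$ by $\eps\hook\lambda$.
Let
\[
\hat\theta:=\neg\eps\lor\Big(\theta'\land\bigwedge_z\Big(
\bigwedge_{o\text{ of }z}\neg\kappa_o\ \bor
\bigwedge_{o\text{ of }\neg z}\neg\kappa_o\Big)\Big).
\]
(1) Let $X$ be the right part of a witnessing split, so $X_\eps=T_\eps$. By the
second conjunct, some valuation $a$ makes true every occurrence whose cell $X$
meets. We claim that $Y\subseteq X$ and $Y\vDash\psi'$ imply
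$Y_\eps\vDash\psi[a]$. At an occurrence $o$, either $o$ is true, or $Y_\eps$ is
empty and satisfies both $\top$ and $\bot$. The other leaves, $\land$ and $\bor$
are immediate, and a (strict) split of $Y$ restricts to a (strict) split of
$Y_\eps$.

(2) Let $T_\eps\vDash\theta[a]$. Pick $s_o\in T_{\kappa_o}$ for each true
occurrence $o$, and let $X$ consist of $T_\eps$ and these assignments. Then
$T\setminus X\vDash\neg\eps$, and $X$ satisfies the second conjunct. We claim that
$Y\vDash\psi'$ whenever $Y\subseteq X$, $Y_\eps\vDash\psi[a]$, and $s_o\in Y$ for
all true $o$ in $\psi$. At a false occurrence $Y_\eps$ is empty, and at a true one
$Y\vDash\E\kappa_o$. At a splitting disjunction, extend the witnessing split of
$Y_\eps$ by sending $s_o$ to the right if $o$ is in the right disjunct, and to the
left otherwise. This preserves strictness. The other cases are immediate. If cells
are shared and all splits are lax, pick one assignment per true literal and send
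it to both sides.
\end{proof}

The construction is syntactic. So $\eps$ and the cells may contain further
parameters, and the lemma then applies under each valuation of these.

Cells are supplied by hashing. A uniformly random affine map
$h\colon\mathbb F_2^n\to\mathbb F_2^d$ has uniform and pairwise independent values
(cf.~\cite{CW}). By Chebyshev's inequality, for a non-empty set $S$ and a value
$c$,
\begin{equation}\label{eq:cheb}
\Pr[c\notin h(S)]\le2^d/|S|.
\end{equation}
The exclusive or of $n$ bits has a classical formula of length $O(n^2)$. Hence
$h(\vec p)=c$ has one of length polynomial in $n$ and $d$, even if the
coefficients of $h$ are parameters. We identify $\bits^d$ with $[2^d]$ when
convenient. The next lemma is standard.

\begin{lem}\label{lem:hash}
Let $t\ge1$, and let $r$ be a power of two.
\begin{enumerate}
\item There is a list $H_t$ of $nt+1$ affine maps from $\bits^n$ to a set of size
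less than $2t^2$, such that on every set of at most $t$ elements one of them is
injective.
\item There is a list $G_r$ of $8nr^2+1$ affine maps $\bits^n\to\bits\times[r]$,
such that on every set of at least $8r^2$ elements one of them is surjective.
\end{enumerate}
\end{lem}

\begin{proof}
In (1) choose $d$ with $t^2\le2^d<2t^2$. In (2) it suffices to consider sets of
size exactly $8r^2$. A random map fails on a fixed set with probability at most
$1/2$, by a union bound over pairs in (1) and by \eqref{eq:cheb} in (2). There are
at most $2^{nk}$ non-empty sets of at most $k$ elements. So with positive
probability, $nk+1$ independent maps serve all of them.
\end{proof}

\subsection{Upper bounds for parity and cardinality}\label{sec:count}

In this subsection the domain is $\{p_1,\dots,p_n\}$, and teams are subsets of
$\bits^n$.

\begin{thm}\label{thm:count}
Suppose that
\begin{enumerate}
\item[(a)] $\A$ has type $\mathsf F$, or
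\item[(b)] $\A$ has type $\mathsf U$ or $\mathsf I$, and ${\sor}\in\Sigma$.
\end{enumerate}
For all $m\ge2$ and $k$, the property $|T|\equiv k\pmod m$ is defined by a
$\PL(\Sigma,\A)$-formula of length polynomial in $n$ and $m$. The property $|T|=k$
is defined by one of length polynomial in $n$.
\end{thm}

Assume (a) or (b). For a binary word $u$, let $X^u$ be the set of elements of $X$
with prefix $u$. An \emph{$\ell$-class} of $X$ is a non-empty $X^u$ with
$|u|=\ell$. The plan is to count along the tree of prefixes. The count for a large
subtree is stored in the colour of one assignment of that subtree. All local
conditions on one level of the tree are then checked by a single formula.

A \emph{test} is a Boolean formula, built with ``and'', ``or'' and ``not'' from
conditions $\E\gamma$, where $\gamma$ is a classical template. It is
\emph{monotone} if ``not'' does not occur. A test in negation normal form is
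expressed by a template using $\land$, $\bor$, $\E\gamma$ and $\neg\gamma$.

For $j\ge1$, write $\#\gamma\ge j$ for ``at least $j$ elements satisfy $\gamma$''.
This holds iff, for some $h\in H_j$, at least $j$ of the conditions
$\E(\gamma\land h(\vec p)=c)$ hold. By Valiant's theorem~\cite{Val}, the threshold
functions have monotone formulas of size polynomial in the number of inputs. So
$\#\gamma\ge j$ is a monotone test of length polynomial in $n$, $j$ and
$|\gamma|$.

\begin{lem}\label{lem:par}
Let $0\le\ell<n$ and $t\ge1$, let $\tau$ be a classical template, and let $F$ be a
test. There is a $\PL(\Sigma,\A)$-template $\langle F\rangle$, of length
polynomial in $n,t,|\tau|,|F|$, with the following property under every valuation.
If each $\ell$-class of $X$ has at most one element satisfying $\tau$, then
$X\vDash\langle F\rangle$ iff each $\ell$-class of $X$ has at most $t$ elements,
meets $\tau$, and passes $F$.
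\end{lem}

\begin{proof}
Add ``$\E\tau$'' and ``not $\#\top\ge t+1$'' to $F$ as conjuncts, and put the
result in negation normal form. We must now express that all classes pass $F$.

The atom $\E_{p_1\cdots p_\ell}\gamma$ is not available when $\gamma$ has
parameters. In its place we use
\[
\E^*\gamma:=\bigvee_\kappa\big((\neg\kappa\lor\gamma)\land
\E_{p_1\cdots p_\ell}\kappa\big),
\]
where $\kappa$ ranges over the formulas $h(\vec p)=c$ with $h\in H_t$. If
$\E^*\gamma$ holds, then every class intersects some part. There it has an element
that satisfies $\kappa$, and hence $\gamma$. Conversely, suppose that all classes
have at most $t$ elements and meet $\gamma$. Send each class to a $\kappa$ that
holds for exactly one of its elements, this element satisfying $\gamma$. This
split witnesses $\E^*\gamma$.

\emph{Case (a).} For a monotone test $G$, form $G^\circ$ by replacing $\E\gamma$,
``and'' and ``or'' by $\E^*\gamma$, $\land$ and $\lor$. By induction,
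$X\vDash G^\circ$ implies that every class passes $G$. Indeed, at a disjunction
some non-empty subset of the class passes one of the disjuncts, and by
monotonicity so does the class. The converse holds when all classes have at most
$t$ elements, since at a disjunction we can distribute whole classes.

Let $\Le_j$ be the splitting disjunction of $j$ copies of
$\dep{p_1\cdots p_\ell;\vec p}$, and let $\Le_0=\bot$. It says that every class
has at most $j$ elements. To remove negations we use Berkowitz's idea for slice
functions~\cite{Berk}. Let $F_j$ be $F$ with each ``not $\E\gamma$'' replaced by
$\#\neg\gamma\ge j$. Then $F_j$ is monotone, and it agrees with $F$ on sets of
size $j$. Define
\[
\langle F\rangle:=\Le_t\land\bigwedge_{j=1}^t
\big((F_j\text{ or }\#\top\ge j+1)^\circ\lor\Le_{j-1}\big).
\]
If all classes pass $F$, satisfy conjunct $j$ by sending the classes of size less
than $j$ to the right and the others to the left. Conversely, let
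$X\vDash\langle F\rangle$, and take a class, of size $j\le t$. It is not contained
in the right part of conjunct $j$. So a non-empty subset of it passes the monotone
test on the left, and then so does the class. Having size $j$, it passes $F_j$ and
therefore $F$.

\emph{Case (b).} Translate $\E\gamma$ by $\E^*\gamma$, ``not $\E\gamma$'' by
$\neg\gamma$, and ``and'' by $\land$. If $G_1,G_2$ have translations $G_1',G_2'$,
translate ``$G_1$ or $G_2$'' by
\[
(\E^*\tau\land G_1')\sor(\E^*\tau\land G_2').
\]
A class has at most one element satisfying $\tau$, so it cannot intersect both
parts of a strict split that witnesses this formula. By induction, $X\vDash G'$
therefore implies that all classes pass $G$. If all classes have at most $t$
elements and meet $\tau$, the converse follows by distributing whole classes. Put
$\langle F\rangle:=F'$.
\end{proof}

Next we need a colouring under which every large subtree contains every colour. We
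obtain it by adding up entries of random tables, as in Siegel's hash
functions~\cite{Sie}.

\begin{lem}\label{lem:col}
Let $d\ge1$, $Q=2^d$ and $L=Q(n+d)$. There is a map $\chi\colon\bits^n\to\bits^d$,
depending on parameters, such that each condition $\chi(\vec p)=c$ is a classical
template of length polynomial in $n$ and $Q$, and the following holds. For every
team $X$ there is a valuation under which $\chi$ is surjective on every $X^u$ with
$|X^u|\ge L$.
\end{lem}

\begin{proof}
For each $h$ in the list $H_L$ and each value $c$ of $h$, take a vector $z_{h,c}$
of $d$ parameters. Put $\chi(x)=\bigoplus_h z_{h,h(x)}$. Each bit of $\chi$ is an
exclusive or of polynomially many classical templates of polynomial length.

Choose the parameters uniformly at random. On any set of $L$ elements some $h$ is
injective. Conditioning on the tables of all other maps shows that the values of
$\chi$ on this set are uniform and independent. Fewer than $2^n$ words $u$ have
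$|X^u|\ge L$. So the probability that one of these sets misses a value is at most
$2^nQ(1-1/Q)^L\le(2/e)^{n+d}<1$.
\end{proof}

\begin{lem}\label{lem:count}
There are a number $L$ and $\PL(\Sigma,\A)$-templates $\Theta_k$, for
$k\in\mathbb Z_m$, with $L$ and $|\Theta_k|$ polynomial in $n$ and $m$, such that:
\begin{enumerate}
\item if $X\vDash\Theta_k[a]$ for some $a$, then $|X|\equiv k\pmod m$;
\item the converse holds if $|X|\ge L$.
\end{enumerate}
\end{lem}

\begin{proof}
A \emph{record} is a tuple $(f_0,v_0,f_1,v_1)$ with $f_c\in\bits$ and
$v_c\in\mathbb Z_m$. Its \emph{sum} is $v_0+v_1$. A \emph{colour} consists of a
\emph{side} in $\bits$, a \emph{level} in $\{0,\dots,n-1\}$, and a record. Apply
Lemma~\ref{lem:col} with the least $Q\ge8nm^2$, and compose $\chi$ with a fixed
surjection onto the set of colours.

Fix a side $\sigma$. Assignments of side $\sigma$ are \emph{data}, and assignments
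of the other side with level $\ell$ are \emph{$\ell$-tokens}. Let $\delta$ and
$\tau_\ell$ be classical templates for these sets, with $\tau_n=\bot$. Put $t=2L$.
We define three tests on a set $K$. In the last two, $K_c$ is the set of elements
of $K$ with $p_{\ell+1}=c$.
\begin{itemize}
\item[$A_k$:] $K$ contains exactly one $0$-token, and its record has sum $k$.
\item[$B_\ell$:] $K$ contains an $\ell$-token whose record satisfies the following
for both $c$. If $f_c=0$, then $K_c$ contains no $(\ell+1)$-token. If $f_c=1$,
then $K_c$ contains exactly one $(\ell+1)$-token, and the record of that token has
sum $v_c$.
\item[$C_\ell$:] $K$ contains an $\ell$-token whose record satisfies the following
for both $c$. If $f_c=1$, then $K_c$ contains no data. If $f_c=0$, then the number
of data in $K_c$ is at most $t$ and congruent to $v_c$.
\end{itemize}
By a case distinction over the $4m^2$ records, these are tests of polynomial
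length. Form $\langle B_\ell\rangle$ and $\langle C_\ell\rangle$ by
Lemma~\ref{lem:par} with $\ell$, $t$ and $\tau_\ell$, and let
\[
\theta_{\sigma,k}:=\neg\delta\lor\Big(A_k\land
\bigwedge_{\ell<n}\big((\tau_\ell\lor\tau_{\ell+1})\hook\langle B_\ell\rangle\big)
\land\bigvee_{\ell<n}\big((\delta\lor\tau_\ell)\land\langle C_\ell\rangle\big)\Big).
\]

\emph{Soundness.} Let $X\vDash\theta_{\sigma,k}[a]$. We show that the number of
data in $X$ is congruent to $k$. Let $Y$ be the right part of the outermost split.
It contains all data of $X$.

Each $\ell$-class of $Y$ contains at most one $\ell$-token. For $\ell=0$ this
follows from $A_k$. If it holds for $\ell$, then Lemma~\ref{lem:par} applies to
$\langle B_\ell\rangle$, and $B_\ell$ gives it for $\ell+1$. Thus
Lemma~\ref{lem:par} applies to all the tests, on all subteams of $Y$.

Call a word $u$ \emph{marked} if $Y^u$ contains a $|u|$-token, and give $u$ the
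record of this token. An $\ell$-class that contains an $(\ell+1)$-token meets
$\tau_\ell$, by $\langle B_\ell\rangle$. So prefixes of marked words are marked.
Moreover, a marked word $u$ has $f_c=1$ iff $uc$ is marked.

Let $Y=\bigcup_\ell Y_\ell$ witness the last conjunct. All $\ell$-tokens of $Y$
lie in $Y_\ell$, since no other part admits them. If a data element lies in
$Y_\ell$, then by $\langle C_\ell\rangle$ its prefix of length $\ell$ is marked
and its prefix of length $\ell+1$ is not. So it lies in exactly one part, given by
its longest marked prefix, \emph{even if the split is lax}.

We claim that for every marked $u$, the entry $v_c$ is congruent to the number of
data in $X^{uc}$. If $uc$ is not marked, then all these data lie in $Y_{|u|}$,
together with the token of $u$, and $C_{|u|}$ gives the claim. If $uc$ is marked,
the claim follows from $B_{|u|}$ by downward induction on $|u|$. For the empty
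word, $A_k$ now shows that the number of data is congruent to $k$.

\emph{Completeness.} Let $|X|\ge L$, let $a$ be the valuation from
Lemma~\ref{lem:col}, and let the number of data be congruent to $k$. Call $u$
\emph{large} if $|X^u|\ge L$. The large words are closed under prefixes, include
the empty word, and have length less than $n$. For large $u$, form the record in
which $f_c=1$ iff $uc$ is large, and $v_c$ is the number of data in $X^{uc}$
modulo $m$. Since $X^u$ contains all colours, we can pick in it a $|u|$-token with
this record.

Let $Y$ consist of all data and the chosen tokens. Then
$X\setminus Y\vDash\neg\delta$, and $Y$ satisfies $A_k$. Each $\ell$-class of
$Y_{\tau_\ell\lor\tau_{\ell+1}}$ has at most three elements and passes $B_\ell$.
For the last conjunct, put into $Y_\ell$ the chosen $\ell$-tokens and the data
whose longest large prefix has length $\ell$. This split is strict. Each
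$\ell$-class of $Y_\ell$ consists of one token and at most $2(L-1)$ data, and it
passes $C_\ell$. So $X\vDash\theta_{\sigma,k}[a]$.

The valuation $a$ does not depend on $\sigma$, and each assignment is data for
exactly one side. Hence we can take
$\Theta_k:=\bigbor_{k_0+k_1=k}(\theta_{0,k_0}\land\theta_{1,k_1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $r\ge L$ be the least power of two that bounds the number of occurrences of
parameter literals in each $\Theta_j$. For $g\in G_r$ and $b\in\bits$, obtain
$\hat\Theta_j^{g,b}$ from Lemma~\ref{lem:elim}. Here $\eps$ says that the first
component of $g(\vec p)$ is $b$, and the cell of the $o$-th occurrence is
$g(\vec p)=(1-b,o)$. So each half of the team serves as memory for the other. The
formula
\[
\bigbor_{g\in G_r}\ \bigbor_{k_0+k_1\equiv k}
\big(\hat\Theta_{k_0}^{g,0}\land\hat\Theta_{k_1}^{g,1}\big)
\]
has polynomial length and implies $|T|\equiv k\pmod m$. The converse holds if
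$|T|\ge8r^2$. In that case some $g\in G_r$ is surjective on $T$, so $T$ meets all
cells and both halves have at least $r\ge L$ elements. To cover the smaller teams,
add as Boolean disjuncts the parameter-free tests ``$|T|=j$'' for all $j<8r^2$
with $j\equiv k\pmod m$.

Finally, let $0\le k\le2^n$. Then $|T|=k$ iff $|T|\equiv k$ modulo each of the
first $n+1$ primes, and these primes are polynomially bounded in $n$.
\end{proof}

\begin{cor}\label{cor:neg}
Even cardinality, odd cardinality and every exact cardinality of
$\{p_1,\dots,p_n\}$-teams are defined by formulas of length polynomial in $n$ that
use only literals, $\land$, $\sneg$ and the lax disjunction. If $\bor$ is also
available, $\sneg$ need only be applied to formulas of the existential fragment.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:count} with lax disjunction, dependence and inclusion.
By~\cite[Theorem~4.1]{LV}, each of these atoms is equivalent to $\sneg\psi$ for a
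$\PL(\{\land,\bor,\lor\})$-formula $\psi$ of polynomial length. The connective
$\bor$ is definable from $\land$ and $\sneg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of the table follow from Theorems~\ref{thm:lower}, \ref{thm:atoms}
and~\ref{thm:count}; independence in column $\mathsf I$ is trivial. For
optimality, note that
\[
\E_{\vec\alpha}\gamma\equiv\bigwedge_c\big(\vec\alpha\ne c\bor
\E(\vec\alpha=c\land\gamma)\big),\qquad
\dep{\vec\alpha;\gamma}\equiv
\bigwedge_c\big(\vec\alpha=c\hook(\gamma\bor\neg\gamma)\big).
\]
With Lemmas~\ref{lem:E} and~\ref{lem:incexc}, these give formulas without atoms of
length $2^nn^{O(1)}$ for the first four rows. Furthermore,
\[
\vec p\perp\vec q\equiv\bigwedge_c\big(\vec p\ne c\bor\E_{\vec q}(\vec p=c)\big),
\qquad
\vec p\perp_{\vec r}\vec q\equiv\bigwedge_c(\vec r=c\hook\vec p\perp\vec q).
\]
Up to polynomial factors, this gives lengths $2^n$ and $2^{2n}$ for type
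$\mathsf U$. Expanding $\E_{\vec q}$ gives $2^{2n}$ and $2^{3n}$ without atoms.
\end{proof}

\subsection{Anonymity with many arguments}

In this subsection $\lor$ is the lax disjunction. For $n,m\ge1$, let
$\nu=n+\lceil\log(m+1)\rceil$, and let $\tO$ suppress factors polynomial in $\nu$.

\begin{thm}\label{thm:anon}
The shortest $\PL(\{\land,\bor,\lor\})$-formula that defines
$p_1\cdots p_n\anon q_1\cdots q_m$ has length at least $\max(2^{n+1},m)$ and at
most $\tO(2^n+m)$.
\end{thm}

For each value of $\vec p$ we guess a position at which $\vec q$ is not constant.
The point is to read the guessed position without spending length $m$ on every
value of $\vec p$.

\begin{lem}\label{lem:sel}
For $1\le k\le2^n$ there is a $\PL(\{\land,\bor,\lor\})$-template $\theta_k$ of
length $\tO(k+m)$, with $\tO(k)$ parameters, such that every instance entails
$\vec p\anon\vec q$, and every $X\vDash\vec p\anon\vec q$ with
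$1\le|X(\vec p)|\le k$ satisfies some instance.
\end{lem}

\begin{proof}
Let $d\le k$ be a power of two, $s=\lfloor k/d\rfloor$, and
$D=\lceil\log(8ms)\rceil$. Join each $j\in[m]$ to $D$ independently and uniformly
chosen elements of a set of $2s$ \emph{slots}. The probability that, for some
$1\le i\le s$, some $i$ indices have all their neighbours among $i$ slots is at
most $\sum_{i\ge1}(2ms\,2^{-D})^i<1$. By Hall's theorem we can therefore fix a
graph with at most $mD$ edges in which every set of at most $s$ indices can be
matched to slots.

Give each slot its own tuples of parameters $\vec v_1,\dots,\vec v_{2d}$ and
$\vec y$, where $\vec y$ has $\lceil\log(m+1)\rceil$ bits, and the template
\[
\Big(\bigvee_{i\le2d}\vec p=\vec v_i\Big)\land
\bigvee_{j\text{ adjacent to the slot}}(\vec y=j\land q_j).
\]
Let $\alpha$ be the disjunction of these templates over all $d$ and all slots. It
has length $\tO(k+m)$ and $\tO(k)$ parameters.

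Consider any map $J\colon S\to[m]$ with $S\subseteq\bits^n$ and $|S|\le k$. For
each $d$, at most $\lfloor k/d\rfloor$ indices $j$ satisfy $d\le|J^{-1}(j)|<2d$.
Match them to slots for $d$. In the slot of $j$, set $\vec y=j$ and let the
$\vec v_i$ list $J^{-1}(j)$, with repetitions. In unused slots set $\vec y=0$.
Under this valuation, $\alpha$ has the value of $q_{J(u)}$ whenever
$\vec p=u\in S$.

With new parameters $\vec u_1,\dots,\vec u_k$, define
\[
\theta_k:=\Big(\bigvee_{i\le k}\vec p=\vec u_i\Big)\land
\Big(\alpha\hook\bigwedge_{i\le k}\E(\vec p=\vec u_i)\Big)\land
\Big(\neg\alpha\hook\bigwedge_{i\le k}\E(\vec p=\vec u_i)\Big).
\]
If an instance holds, then $\alpha$ is not constant on any $\vec p$-class, and so
neither is $\vec q$. For the converse, let the $\vec u_i$ list $X(\vec p)$, and
choose $J(u)$ so that $q_{J(u)}$ is not constant on the class of $u$.
\end{proof}

The template $\theta_k$ needs too many cells for a disjunction over $G_r$. We
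therefore first reduce the number of parameters, by using cells that are
themselves given by parameters.

\begin{lem}\label{lem:compress}
There are a number $W=\tO(1)$ and a $\PL(\{\land,\bor,\lor\})$-template $\Theta$
of length $\tO(2^n+m)$, with $\tO(1)$ parameters, such that every instance entails
$\vec p\anon\vec q$, and every $X\vDash\vec p\anon\vec q$ with $|X(\vec p)|\ge W$
satisfies some instance.
\end{lem}

\begin{proof}
Choose a power of two $P=\tO(1)$ such that each $\theta_k$ has at most $kP$
distinct parameter literals. Let $W=4P(n+1)+2$. Fix a power of two $k\le2^n$, and
put $Q=kP$.

For $i\le W$, let $\eps_i$ say that $\vec p$ lies in a lexicographic interval
whose endpoints are parameters. Let $g_i\colon\bits^n\to[Q]$ be given by
parameters for $n$ cut points and for $n+1$ affine maps. On input $x$ it applies
the $j$-th map, where $j$ is least such that $x$ is at most the $j$-th cut point,
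and $j=n+1$ if there is none. The conditions $\eps_i$ and $g_i(\vec p)=c$ are
classical templates of length $\tO(1)$, with $\tO(1)$ parameters altogether.

Obtain $\hat\theta_{k,i}$ from $\theta_k$ by Lemma~\ref{lem:elim}, using $\eps_i$
and the shared cells $\neg\eps_i\land g_i(\vec p)=c$ for $c\in[Q]$. Let
\[
\Theta:=\bigbor_k\Big(\Big(\bigvee_{i\le W}\eps_i\Big)\land
\bigwedge_{i\le W}\hat\theta_{k,i}\Big).
\]
There are $n+1$ values of $k$, so the length and the number of parameters are as
claimed. If $X$ satisfies an instance, then it is the union of the teams
$X_{\eps_i}$, each of which satisfies the atom. Hence so does $X$.

Conversely, let $X$ satisfy the atom, with $N=|X(\vec p)|\ge W$. Take the least
power of two $k$ with $N\le kW$. Then $k\le2^n$ and $N\ge kW/2$. Partition
$\bits^n$ into $W$ intervals, each containing between $1$ and $k$ elements of
$X(\vec p)$. Each $X_{\eps_i}$ is a union of $\vec p$-classes, so it satisfies an
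instance of $\theta_k$.

It remains to choose $g_i$ so that $X$ meets all cells. At least
$N-k\ge2Q(n+1)$ elements of $X(\vec p)$ lie outside the $i$-th interval. In
particular, $Q\le2^n$. Choose the cut points so that each of the $n+1$ pieces
contains at least $2Q$ of these elements, and choose the affine maps independently
at random. By \eqref{eq:cheb}, a given $c\in[Q]$ is missed with probability at
most $2^{-(n+1)}$. So for some choice no $c$ is missed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
The bound $2^{n+1}$ follows from Lemma~\ref{lem:core}, applied to the team of all
assignments to $\vec pq_1$. Every $q_j$ must occur in the formula. Otherwise, by
locality, it could not distinguish a singleton from a team of two assignments that
differ only in $q_j$.

For the upper bound, let $r\ge W$ be the least power of two that bounds the number
of distinct parameter literals of $\Theta$, so $r=\tO(1)$. For $g\in G_r$ and
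$b\in\bits$, form $\hat\Theta^{g,b}$ as in the proof of Theorem~\ref{thm:count},
but with shared cells. The formula
$\bigbor_g(\hat\Theta^{g,0}\land\hat\Theta^{g,1})$ has length $\tO(2^n+m)$, and it
entails the atom by union closure. It holds in every $T\vDash\vec p\anon\vec q$
with $|T(\vec p)|\ge8r^2$. Indeed, some $g$ is surjective on $T(\vec p)$. Then $T$
meets all cells, and each half is a union of at least $r\ge W$ classes.

For the remaining teams, add as a Boolean disjunct the splitting disjunction of
$8r^2$ copies of
\[
\bot\bor\Big(\bigwedge_{i\le n}(p_i\bor\neg p_i)\land
\bigbor_{j\le m}(\E q_j\land\E\neg q_j)\Big).
\]
This disjunct has length $\tO(m)$ and entails the atom. It holds in every team
that satisfies the atom and has at most $8r^2$ classes.
\end{proof}

\section{Conclusion}

We determined which of the exponential lower bounds of L\"uck and Vilander persist
under each extension of the existential fragment by the six kinds of atoms.
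Dependence and inclusion together capture conditional independence, as in
first-order logic, and they do so in polynomial length without quantifiers.
Unconditional independence does not. The choice of splitting disjunction has no
effect on the classification of the atoms, but it decides whether inclusion atoms
define parity succinctly.

Several questions remain. We do not know the optimal exponent in column
$\mathsf I$, or for parity under lax disjunction. The lower bounds hold in
particular when the arguments of atoms must be propositions, but our translations
use compound arguments, so that setting may have more than five classes. Finally,
it would be interesting to know how much of the factor polynomial in $n$ and
$\log m$ in Theorem~\ref{thm:anon} is necessary.

\end{document}
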